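# Midpoints and Sign Vectors: An Elementary Proof of the Error Bounds for AgentCue

Claude

*Autonomous unpublished manuscript*

**Abstract.** AgentCue (Zhu et al., 2026) summarizes the history of a multi-agent system by fitting a latent space model to two adaptively growing networks. Its main theorem bounds the estimation error uniformly over checkpoints. We give a short proof of this theorem from linear algebra and Ville's inequality. The difference of two log-means is the parameter difference paired with the bounded midpoint of the two parameters. The noise therefore needs to be tested only against sign vectors, and a union bound replaces matrix concentration. The same identity recovers the parameters from the log-means. Under the original assumptions and information threshold, the proof also removes the logarithmic factor that multiplies the dimension. The same lemmas yield a short proof of the companion theorem on warm-started optimization.

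## 1 Introduction

In a decentralized multi-agent system, workers pick their own sub-tasks and collaborators, and each finished piece of work leaves a record. Zhu et al. (2026) aggregate the records of $n$ workers and $m$ task types into two count networks and fit a latent space model at successive checkpoints $t$. The workers read the fitted values, so the counts are dependent and the estimation target is random.

The main guarantee for the fit is Theorem A.1 of Zhu et al. (2026), which gives a squared error of order $(n+m)/(nt)$ times a logarithmic factor. Its proof, the only one we know of, passes through the operator norm of the noise. That route uses two matrix variance calculations, the matrix and scalar Freedman inequalities, a rank argument, and a Procrustes lemma of Tu et al. (2016).

However, the operator norm is more than the problem requires. For latent positions $x_u,x_v$ and $x'_u,x'_v$ with midpoints $\bar x_u,\bar x_v$,
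$$x_u\cdot x_v-x'_u\cdot x'_v=(x_u-x'_u)\cdot\bar x_v+(x_v-x'_v)\cdot\bar x_u .$$
The model confines the midpoints to a fixed cube, and it suffices to control the noise at the finitely many corners of that cube.

This paper makes three contributions. (i) For the proof, we derive the full theorem from three short lemmas, without any of the tools listed above. (ii) For the rate, the logarithmic terms are added to $n+m$ instead of multiplying it. (iii) For optimization, we reprove Theorem A.2 of Zhu et al. (2026) without a Hessian analysis. The proof of the main theorem does not depend on the third contribution.

## 2 Background and Related Work

**Latent Space Models.** Analyses of low-rank likelihoods usually compare the objective at the estimate and at the truth, and then bound the noise in operator norm (Ma et al., 2020; Chen and Li, 2022). Zhu et al. (2026) carry this scheme over to martingale data through Tropp (2011). We keep their comparison of objectives and their dyadic time windows. Our Lemma 2 is a shortened form of their Lemmas A.1 and A.3, and the idea of perturbing one node effect is theirs.

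**Concentration of Random Graphs.** Le et al. (2017) use the fact that the $\ell_\infty\to\ell_2$ norm of a random graph is a maximum over sign vectors and is easier to control than the operator norm. Our Lemma 1 is a weighted bound in this norm for dependent edges. It combines the standard exponential supermartingale (Freedman, 1975; Howard et al., 2020) with a lattice of test vectors, a device familiar from Feige and Ofek (2005).

**Low-Rank Factorization.** Tu et al. (2016) and Ge et al. (2017) bound the distance between aligned factors by the distance between their Gram matrices. Our Lemma 3 proves the required inequality, node effects included, by the sum-and-difference device of Powers and Størmer (1970). It handles the diagonal and the task types as in Lemma A.4 of Zhu et al. (2026). For gradient descent, we verify a first-order regularity condition in the manner of Candès et al. (2015). We bound the movement of minimizers by quadratic growth, as is standard in perturbation analysis (Bonnans and Shapiro, 2000).

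## 3 Methodology

### 3.1 Network Data

We use the setting of Zhu et al. (2026) and write its two networks as one graph. The collaboration network $A$ is a complete graph on the $n$ workers. The participation network $B$ is a complete bipartite graph between a second copy of the workers and the $m$ task types. Their disjoint union has $N=2n+m$ vertices.

Give a vertex the weight $\rho_v=1$ if it is a worker and $\rho_v=n/m$ if it is a task type, so that $\rho_v\ge(1+m/n)^{-1}$. Give an edge the weight $\pi_{uv}=1/n$ in $A$ and $\pi_{uv}=1/m$ in $B$. For arrays $f,f'$ indexed by the unordered edges, write
$$\langle f,f'\rangle=\sum_{uv}f_{uv}f'_{uv},\qquad \|f\|_\pi^2=\sum_{uv}\pi_{uv}f_{uv}^2,\qquad f_{v+}=\sum_{u\sim v}f_{uv}.$$
We call $f_{v+}$ the *margin* at $v$. Functions act entrywise on arrays, and $|\cdot|$ is the Euclidean or Frobenius norm.

Work record $r$ is a binary edge array $X_r$, adapted to a filtration $(\mathcal F_r)$. By checkpoint $t\in[T]$ there are $S_t$ records, where $S_t$ is finite, random, and nondecreasing in $t$. The counts, the targets, and the noise are
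$$Y^{(t)}=\sum_{r\le S_t}X_r,\qquad \theta^{\star(t)}=\sum_{r\le S_t}\mathbb E(X_r\mid\mathcal F_{r-1}),\qquad E^{(t)}=Y^{(t)}-\theta^{\star(t)}.$$
We omit the superscript $(t)$ when the checkpoint is fixed.

### 3.2 Latent Space Model and Estimation

A parameter is a tuple $\Theta=(\alpha,\beta,\gamma,Z,W)$ with $\alpha,\beta\in\mathbb R^n$, $\gamma\in\mathbb R^m$, $Z\in\mathbb R^{n\times d}$, and $W\in\mathbb R^{m\times d}$. It assigns to each vertex a node effect and a position, $\Theta_v=(b_v,x_v)\in\mathbb R^{1+d}$. This pair is $(\alpha_i,z_i)$ for worker $i$ in $A$, $(\beta_i,z_i)$ for worker $i$ in $B$, and $(\gamma_k,w_k)$ for task type $k$. The means and the Poisson objective are
$$\log\theta_{uv}(\Theta)=b_u+b_v+x_u\cdot x_v,\qquad \mathcal L^{(t)}(\Theta)=\sum_{uv}\bigl\{\theta_{uv}(\Theta)-Y^{(t)}_{uv}\log\theta_{uv}(\Theta)\bigr\}.$$

A tuple is *centered* if $\beta$ and all columns of $Z$ and $W$ sum to zero. To *rotate* $\Theta$ is to replace it by $\Theta Q=(\alpha,\beta,\gamma,ZQ,WQ)$ for an orthogonal $Q$, which preserves the means. Set
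$$\|\Theta\|^2=|\alpha|^2+|\beta|^2+|Z|^2+\frac nm\bigl(|\gamma|^2+|W|^2\bigr),\qquad \Delta(\Theta,\Theta')=\min_Q\|\Theta Q-\Theta'\|.$$
Every tuple $h$ satisfies $\sum_v\rho_v|h_v|^2\le2\|h\|^2$. The normalized distance of Zhu et al. (2026) is $\operatorname{dist}_{n,m}^2=\Delta^2/n$.

### 3.3 The Midpoint Identity

For families $(h_v)$ and $(y_v)$ in $\mathbb R^{1+d}$, define the edge array $[h,y]_{uv}=h_u\cdot y_v+h_v\cdot y_u$, and let $\|y\|_\infty=\max_v|y_v|$. The identity in Section 1 gives
$$\log\theta(\Theta)-\log\theta(\Theta')=[\Theta-\Theta',\,y],\qquad y_v=\Bigl(1,\frac{x_v+x'_v}{2}\Bigr).\tag{1}$$

## 4 Theoretical Development

Sections 4.1 and 4.2 state the results. Section 4.3 proves three lemmas, and Section 4.4 deduces the main theorem. Section 4.5 treats optimization.

### 4.1 Statistical Framework and Error Bounds

The following assumptions are imposed almost surely, for all records and checkpoints.

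**Assumption 1.** Each $X_r$ has at most $K$ nonzero entries.

**Assumption 2.** We have $\theta^{\star(t)}=\theta(\Theta^{\star(t)})$ for a centered, possibly random tuple with $|z^\star_i|\le R_z$, $|w^\star_k|\le R_w$, and $Z^{\star\top}Z^\star\succeq\kappa nI_d$.

**Assumption 3.** Every vertex satisfies $c_0t\rho_v\le\theta^{\star(t)}_{v+}\le C_0t\rho_v$.

These are Assumptions A.1–A.3 of Zhu et al. (2026), except that we allow empty records. A tuple is *feasible* if it is centered, $|z_i|\le2R_z$, and $|w_k|\le2R_w$. No bound is placed on the node effects. An *estimate* at checkpoint $t$ is a feasible tuple with
$$\mathcal L^{(t)}(\widehat\Theta^{(t)})\le\inf_{\Theta\text{ feasible}}\mathcal L^{(t)}(\Theta)+\varepsilon_0.\tag{2}$$
The infimum is finite because each summand of $\mathcal L^{(t)}$ is bounded below. We measure the error by
$$\operatorname{Err}_t(\Theta)=\operatorname{dist}^2_{n,m}(\Theta,\Theta^{\star(t)})+\frac1n\bigl\|\log\theta(\Theta)-\log\theta^{\star(t)}\bigr\|_\pi^2 .$$
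The second term weights squared log-ratios by $1/n^2$ in $A$ and by $1/(nm)$ in $B$. Thus $\operatorname{Err}_t$ is the sum of the two errors in the original theorem.

The positive constants $c,C,n_0$, and the constants implicit in $\asymp$, depend only on $d,K,c_0,C_0,R_z,R_w,\kappa,\varepsilon_0$. The constant $C_a$ may also depend on $a$. Write $\ell_t=\log(1/\delta)+\log\log(e^e+t)$.

**Theorem 1.** *Let Assumptions 1–3 hold, $n\ge n_0$, and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, at every checkpoint $t\ge C(1+m/n)(\log N+\ell_t)$ the infimum in (2) is attained and every estimate satisfies*
$$\operatorname{Err}_t(\widehat\Theta^{(t)})\le C\,\frac{N+\ell_t}{nt}.$$

*(ii) Fix $a\in(0,1)$ and $T\ge C_a(1+m/n)\log(N/\delta)$. With probability at least $1-\delta$, all estimates satisfy*
$$\max_{\lceil aT\rceil\le t\le T}\operatorname{Err}_t(\widehat\Theta^{(t)})\le C_a\,\frac{N+\log(1/\delta)}{nT}.$$

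Theorem A.1 of Zhu et al. (2026) has the same thresholds, with numerators $(n+m)(\log N+\ell_t)$ and $(n+m)\log(N/\delta)$. Since $N+x\le2(n+m)(\log N+x)$ for $x\ge0$, Theorem 1 contains it.

### 4.2 Warm-Started Optimization

Let $\nabla$ be the gradient on the space of centered tuples with the norm $\|\cdot\|$. It is computed by multiplying the partial derivatives in $\gamma$ and $W$ by $m/n$ and then centering. The algorithm of Zhu et al. (2026) begins with an estimate $\widehat\Theta^{(t_0)}$. For $t>t_0$, it obtains $\widehat\Theta^{(t)}$ from $\widehat\Theta^{(t-1)}$ by $J$ steps of
$$\Theta\leftarrow\Theta-(\eta/t)\nabla\mathcal L^{(t)}(\Theta).\tag{3}$$

**Assumption 4.** For $t_0<t\le T$, the two blocks $\dot A,\dot B$ of $\dot Y=Y^{(t)}-Y^{(t-1)}$ satisfy
$$\sum_i\Bigl(\sum_{j\ne i}\dot A_{ij}+\sum_k\dot B_{ik}\Bigr)^2+\frac mn\sum_k\Bigl(\sum_i\dot B_{ik}\Bigr)^2\le K_1^2(n+m).$$

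This is their Assumption A.4. In the next theorem, constants may also depend on $K_1$, and $\Theta^{\circ(t)}$ denotes an exact minimizer.

**Theorem 2.** *Let Assumptions 1–4 hold, $n\ge n_0$, and $\delta\in(0,1)$, and let $t_0\ge C(1+m/n)\{N+\log(1/\delta)\}$. There are constants $\eta$ and $J$ such that, with probability at least $1-\delta$, every iterate is feasible and, for $t_0\le t\le T$,*
$$\operatorname{dist}^2_{n,m}(\widehat\Theta^{(t)},\Theta^{\circ(t)})\le\frac{C\varepsilon_0}{nt_0}4^{-(t-t_0)}+C\frac{n+m}{nt^2},$$
$$0\le\mathcal L^{(t)}(\widehat\Theta^{(t)})-\mathcal L^{(t)}(\Theta^{\circ(t)})\le C(1+\varepsilon_0).$$

Theorem A.2 of Zhu et al. (2026) has these conclusions under the stronger condition $t_0\ge C(1+m/n)(n+m)\log(N/\delta)$.

### 4.3 Supporting Lemmas and Proofs

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale that starts at one ever reaches $e^L$ with probability at most $e^{-L}$.

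**Lemma 1.** *Let Assumptions 1 and 3 hold, and fix $\tau\ge C(1+m/n)\log(N/\delta)$. With probability at least $1-\delta$, every checkpoint $t\in[\tau/2,\tau]$ satisfies*
$$|E_{v+}|\le\theta^\star_{v+}/2\quad\text{for all }v,\tag{4}$$
$$|\langle E,[h,y]\rangle|\le C\sqrt{t\{N+\log(1/\delta)\}}\;\|h\|\,\|y\|_\infty\quad\text{for all tuples }h\text{ and families }y.\tag{5}$$

*Proof.* For $s\in\mathbb R^N$, put
$$\sigma_v^2=2KC_0\tau\rho_v,\qquad \xi_v(s)=\sigma_v^{-1}\sum_{u\sim v}E_{uv}s_u .$$
Call $g\in\mathbb R^N$ *admissible* if $|g_v|\le\sigma_v/(2K)$ for all $v$.

*One tail bound.* Fix an admissible $g$ and $s\in\{\pm1\}^N$, and let $f_{uv}=g_us_v/\sigma_u+g_vs_u/\sigma_v$. Assumption 1 gives $|\langle f,X_r\rangle|\le1$ and $\langle f,X_r\rangle^2\le K\langle f^2,X_r\rangle$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process
$$q\mapsto\exp\sum_{r\le q}\bigl\{\langle f,X_r\rangle-\langle f+Kf^2,\mathbb E(X_r\mid\mathcal F_{r-1})\rangle\bigr\}$$
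is a supermartingale. At $q=S_t$, its exponent is $g\cdot\xi(s)-K\langle f^2,\theta^\star\rangle$. For $t\le\tau$, Assumption 3 gives $K\langle f^2,\theta^\star\rangle\le2K\sum_vg_v^2\theta^\star_{v+}/\sigma_v^2\le|g|^2$. Ville's inequality covers all $q$ at once, so
$$\mathbb P\bigl\{g\cdot\xi(s)>|g|^2+L\text{ for some }t\le\tau\bigr\}\le e^{-L}.\tag{6}$$

*Margins.* Apply (6) with $L=\log(4N/\delta)$, $s=\mathbf 1$, and $g$ equal to $\pm\sqrt L$ times a coordinate vector. The condition on $\tau$ makes $\tau\rho_v/L$ exceed a large constant, so these $2N$ vectors are admissible. Outside an event of probability $\delta/2$,
$$|E_{v+}|=\sigma_v|\xi_v(\mathbf 1)|\le2\sigma_v\sqrt L\le c_0\tau\rho_v/4\le\theta^\star_{v+}/2 .$$

*Sign vectors.* Apply (6) to all $s\in\{\pm1\}^N$ and all admissible $g\in\mathbb Z^N$, with $L=|g|^2+2N+\log(2/\delta)$. Because $\sum_{j\in\mathbb Z}e^{-j^2}<2$, the failure probabilities sum to at most $4^Ne^{-2N}\delta/2\le\delta/2$.

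Work outside both failure events. Given $t$ and $s$, let $g$ be $\xi(s)/4$ rounded toward zero. This vector is admissible, since (4) gives $\sigma_v|\xi_v(s)|\le Y_{v+}+\theta^\star_{v+}\le\frac52C_0\tau\rho_v\le2\sigma_v^2/K$. Therefore
$$\tfrac18|\xi(s)|^2=g\cdot\xi(s)-2|g|^2+2\bigl|g-\tfrac14\xi(s)\bigr|^2\le4N+\log(2/\delta).$$
By convexity, the bound extends to $s\in[-1,1]^N$. Finally,
$$\langle E,[h,y]\rangle=\sum_{p=0}^d\sum_v\sigma_vh_{vp}\,\xi_v(y_{\cdot p}),\qquad \sum_v\sigma_v^2|h_v|^2\le Ct\|h\|^2,$$
and the Cauchy–Schwarz inequality gives (5). ∎

Let $\mathcal N_t$ be the set of feasible tuples that satisfy (2) with $\varepsilon_0+1$ in place of $\varepsilon_0$. This set is nonempty, closed, and invariant under rotation.

**Lemma 2.** *Let Assumptions 2 and 3 hold and $n\ge n_0$. Suppose that (4) holds at a checkpoint $t\ge C(1+m/n)$. Then $\theta_{uv}(\Theta)\asymp t\pi_{uv}$ on all edges, for $\Theta=\Theta^\star$ and for every $\Theta\in\mathcal N_t$.*

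*Proof.* Write $\theta=\theta(\Theta)$. We first show that $\theta_{v+}\asymp t\rho_v$. For $\Theta^\star$, this is Assumption 3. For $\Theta\in\mathcal N_t$, add $\pm1$ to the effect at $v$. If needed, restore centering by moving a constant from $\beta$ to $\gamma$, which changes no mean. The result is feasible, so the change in the objective satisfies
$$(e^{\pm1}-1)\theta_{v+}\mp Y_{v+}\ge-\varepsilon_0-1 .$$
By (4), $Y_{v+}\asymp t\rho_v$, which exceeds a large constant. The two inequalities give $\theta_{v+}\asymp t\rho_v$.

Let $P$ be the matrix of means of either network, where for $A$ we set $P_{ii}=\exp(2\alpha_i+|z_i|^2)$. Node effects cancel in cross-ratios and positions are bounded, so
$$P_{ik}P_{jl}\asymp P_{il}P_{jk}.$$
Summing over $j,l$ shows that $P_{ik}$ is comparable to its row sum times its column sum, divided by the total sum. For $B$, this gives $t/m$.

For $A$, first take $k=i$ and sum only over distinct $j,l\ne i$. This gives $P_{ii}\,(\sum_j\theta_{j+}-2\theta_{i+})\le C\theta_{i+}^2$, so $P_{ii}\le Ct/n$ for $n\ge n_0$. The full row sums of $P$ therefore have order $t$, and $P_{ik}\asymp t/n$. ∎

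**Lemma 3.** *Let $n\ge n_0$, and let $\Theta,\Theta'$ be feasible with $Z'^\top Z'\succeq(\kappa/4)nI_d$. Then $D=\log\theta(\Theta)-\log\theta(\Theta')$ satisfies $\Delta(\Theta,\Theta')\le C\|D\|_\pi$.*

*Proof.* Using a singular value decomposition, rotate $\Theta$ so that $Z^\top Z'$ is symmetric positive semidefinite. Let $\bar Z=(Z+Z')/2$ and $\bar W=(W+W')/2$, and form the matrices with $1+d$ columns
$$M=(\mathbf 1,\ \bar Z),\qquad H=(\alpha-\alpha',\ Z-Z'),\qquad G=(\gamma-\gamma',\ W-W').$$
Since $\bar Z$ is centered and $4\bar Z^\top\bar Z\succeq Z'^\top Z'$, we have $M^\top M\succeq cnI$. By (1), the array $D$ consists of the entries of $D_A$ above the diagonal and the entries of $D_B$, where
$$D_A=HM^\top+MH^\top,\qquad D_B=(\beta-\beta')\mathbf 1^\top+MG^\top+(Z-Z')\bar W^\top .$$

By centering, $M^\top H$ is block triangular. Its diagonal blocks, $\mathbf 1^\top(\alpha-\alpha')$ and $(Z^\top Z-Z'^\top Z')/2$, are symmetric. Its square thus has nonnegative trace, and
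$$|D_A|^2=2|HM^\top|^2+2\operatorname{tr}\{(M^\top H)^2\}\ge cn|H|^2 .$$
The rows of $M$ are bounded, so the diagonal contributes at most $C|H|^2$ to $|D_A|^2$. Hence $|H|^2\le C\|D\|_\pi^2$ for $n\ge n_0$.

The first two terms of $D_B$ are orthogonal, because $\beta-\beta'$ and $W-W'$ are centered. Thus
$$m|\beta-\beta'|^2+cn|G|^2\le|D_B-(Z-Z')\bar W^\top|^2\le2|D_B|^2+Cm|H|^2\le Cm\|D\|_\pi^2 .$$
Dividing by $m$ and adding the bound on $|H|^2$ proves the lemma. ∎

### 4.4 Proof of Theorem 1

*Proof.* Work on the event of Lemma 1, and fix $t\in[\tau/2,\tau]$ and $\Theta\in\mathcal N_t$. Rotate $\Theta$ so that $\|\Theta-\Theta^\star\|=\Delta(\Theta,\Theta^\star)$. Let $D=\log\theta(\Theta)-\log\theta^\star$ and $\Lambda=N+\log(1/\delta)$. Since $\Theta^\star$ is feasible,
$$\langle\theta^\star,e^D-1-D\rangle-\langle E,D\rangle=\mathcal L(\Theta)-\mathcal L(\Theta^\star)\le\varepsilon_0+1 .$$
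Lemma 2 gives $|D_{uv}|\le C$ and $\theta^\star_{uv}\asymp t\pi_{uv}$, so the first term is at least $ct\|D\|_\pi^2$. Identity (1), bound (5), and Lemma 3 give $\langle E,D\rangle\le C\sqrt{t\Lambda}\,\|D\|_\pi$. Hence $\|D\|_\pi^2\le C\Lambda/t$, and Lemma 3 yields
$$\operatorname{Err}_t(\Theta)\le C\,\frac{N+\log(1/\delta)}{nt}.$$
In particular, $\mathcal N_t$ is bounded and therefore compact, so the infimum in (2) is attained.

For (i), use the windows $\tau=2^j$, $j\ge1$, with failure probabilities $\delta_j=\delta/\{j(j+1)\}$, which sum to $\delta$. Keep the windows that meet the hypothesis of Lemma 1. If $2^{j-1}\le t\le2^j$, then $\log(1/\delta_j)\le C\ell_t$. Every checkpoint above the stated threshold thus lies in a retained window and obeys the stated bound.

For (ii), let $p=\lceil\log_2(1/a)\rceil$ and use the windows $\tau=2^{-j}T$, $0\le j<p$, each with failure probability $\delta/p$. These windows cover $[aT,T]$ and have $\tau\ge aT$. ∎

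### 4.5 Proof of Theorem 2

*Proof.* Let $\mu=(1+m/n)^{-1/2}$. The definitions and $\pi_{v+}\le\rho_v$ give
$$\|h\|_\infty\le\|h\|/\mu,\qquad \|[h,y]\|_\pi\le2\|h\|\,\|y\|_\infty.\tag{7}$$
Fix a sufficiently small constant $\omega>0$. The constants $c,C$ in Steps 1–4 do not depend on $\omega$. Since $\log\log(e^e+t)\le2\sqrt t$ and $N\ge\mu^{-2}$, a large enough constant in the condition on $t_0$ ensures
$$\sqrt{(N+\ell_t)/t}\le\omega^2\mu\qquad(t\ge t_0).$$
Every $t\ge t_0$ is then above the threshold of Theorem 1(i). We work on the event constructed for that result.

*Step 1: The exact minimizer.* Fix $t\ge t_0$, and write $\theta^\circ=\theta(\Theta^\circ)$ and $R=\theta^\circ-Y$. Theorem 1 gives $\Delta(\Theta^\circ,\Theta^\star)\le C\omega^2\mu$. Hence $Z^{\circ\top}Z^\circ\succeq(\kappa/4)nI_d$. By (7), every tuple in
$$\mathcal B_t=\{\Theta\text{ centered}:\Delta(\Theta,\Theta^\circ)\le\omega\mu\}$$
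is feasible. The derivative of $\mathcal L$ at $\Theta^\circ$ therefore vanishes in all centered directions $g$:
$$\langle R,[g,y^\circ]\rangle=0,\qquad y^\circ_v=(1,x^\circ_v).\tag{8}$$
Next, write $R=(\theta^\circ-\theta^\star)-E$. Lemma 2 gives $|\theta^\circ_{uv}-\theta^\star_{uv}|\le Ct\pi_{uv}|\log(\theta^\circ_{uv}/\theta^\star_{uv})|$. Apply Cauchy–Schwarz, (7), and Theorem 1 to the first part, and (5) to the second. For all $g$ and $y$,
$$|\langle R,[g,y]\rangle|\le C\omega^2\mu t\,\|g\|\,\|y\|_\infty.\tag{9}$$

*Step 2: Quadratic growth.* Let $\Theta$ belong to $\mathcal B_t$, to $\mathcal N_t$, or, if $t>t_0$, to $\mathcal N_{t-1}$. Its means satisfy $\theta_{uv}\asymp t\pi_{uv}$, by Lemma 2 and, in the first case, (1) and (7). Rotate $\Theta$ so that $h=\Theta-\Theta^\circ$ has norm $\Delta(\Theta,\Theta^\circ)$, and let $\tilde h_v=(0,x_v-x_v^\circ)$.

By (1), $D=\log\theta-\log\theta^\circ$ equals $[h,y^\circ+\tilde h/2]$. Lemma 3 and (7) give $\|D\|_\pi\asymp\|h\|$. Using (8), and then (9) with $\|\tilde h\|_\infty\le\|h\|/\mu$, we obtain
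$$\mathcal L(\Theta)-\mathcal L(\Theta^\circ)=\langle\theta^\circ,e^D-1-D\rangle+\tfrac12\langle R,[h,\tilde h]\rangle\asymp t\|h\|^2.\tag{10}$$

*Step 3: Contraction.* Let $\Theta\in\mathcal B_t$, with the notation of Step 2. By (8), the derivative of $\mathcal L$ at $\Theta$ in a centered direction $g$ is
$$\langle\theta-\theta^\circ,[g,y^\circ+\tilde h]\rangle+\langle R,[g,\tilde h]\rangle .$$
Here $\theta_{uv}-\theta^\circ_{uv}$ is $D_{uv}$ times a positive number of order $t\pi_{uv}$. Thus (7) and (9) give $\|\nabla\mathcal L(\Theta)\|\le Ct\|h\|$.

For $g=h$, we have $[h,y^\circ+\tilde h]=D+\frac12[h,\tilde h]$ and $\|[h,\tilde h]\|_\pi\le2\omega\|h\|$. The derivative in direction $h$ is therefore at least $(c-C\omega)t\|h\|^2$. For small $\omega$,
$$\|h-(\eta/t)\nabla\mathcal L(\Theta)\|^2\le(1-c\eta+C\eta^2)\|h\|^2 .$$
Update (3) commutes with rotations. For suitable constants $\eta$ and $J$, the $J$ steps thus stay in $\mathcal B_t$ and at least halve the distance to $\Theta^\circ$.

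*Step 4: Tracking.* For $t>t_0$, take $\Theta=\Theta^{\circ(t-1)}$ in (10). This tuple minimizes $\mathcal L^{(t-1)}$, and $\mathcal L^{(t)}-\mathcal L^{(t-1)}=-\langle\dot Y,\log\theta\rangle$ with $\dot Y\ge0$. Assumption 4 gives $\sum_v\dot Y_{v+}^2/\rho_v\le K_1^2N$. Therefore
$$ct\|h\|^2\le-\langle\dot Y,D\rangle\le C\sum_v\dot Y_{v+}|h_v|\le C\sqrt N\,\|h\| .$$
Successive minimizers are thus within distance $C_1\sqrt N/t$, for a constant $C_1$.

Let $\Delta_t=\Delta(\widehat\Theta^{(t)},\Theta^{\circ(t)})$. By (2) and (10), $\Delta_{t_0}^2\le C\varepsilon_0/t_0$. Both $\Delta_{t_0}$ and $C_1\sqrt N/t$ are at most $C\omega^2\mu\le\omega\mu/2$. By induction and Step 3, every warm start lies in $\mathcal B_t$, all iterates are feasible, and
$$\Delta_t\le\tfrac12\bigl(\Delta_{t-1}+C_1\sqrt N/t\bigr)\le\omega\mu/2 .$$
Since $t_0\ge2$, this recursion gives $\Delta_t\le2^{-(t-t_0)}\Delta_{t_0}+3C_1\sqrt N/t$. Squaring and dividing by $n$ proves the first bound. By (10), the objective gap is at most $Ct\Delta_t^2$. The second bound follows from $t/t_0\le4^{t-t_0}$ and $N\le t$. ∎

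## 5 Discussion

The midpoint identity has two roles in the proof of Theorem 1. It reduces the noise to finitely many scalar supermartingales, and it reduces parameter recovery to the sign of one trace. Because (5) is uniform over midpoints, the dependence of the target on the history needs no separate treatment.

The argument relies on the radius constraints and on a fixed latent dimension, and we have not optimized the constants. As in Zhu et al. (2026), the optimization result concerns the unpenalized updates (3). It does not cover the penalized, adaptive-step implementation used in their experiments.
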